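# Two Deployment Distributions Force Dictatorship in Single-Model Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution of deployment queries is known, a strategyproof compromise among many people can be stored in one linear reward model, and anonymous RLHF with decisive labelers finds such a compromise. We ask whether one model can do this for two distributions. We show that it cannot: every unanimous rule that outputs a single model and is strategyproof under two different query distributions is a dictatorship. The distributions may be arbitrarily close, and the designer may know both. The queries need only be pairwise nonparallel and not covered by two hyperplanes, which holds for any $2k-1$ or more queries in general position in dimension $k\ge2$. We also determine exactly which distribution shifts leave RLHF strategyproof, give a sharp bound on the gain from manipulation, and show that likelihood-ratio features restore truthful compromise.

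## 1 Introduction

Wojtowicz, Si, Doshi-Velez, and Procaccia (2026) study alignment through a model's *impact*, a vector that determines the welfare of every agent with linear utility. They show that the impact of a random dictatorship can be reproduced by a single model, exactly or in the limit (their Theorem 3). They also show that anonymous reinforcement learning from human feedback (RLHF) produces this impact when labelers are deterministic, labeling weights are query-independent, and training queries follow the deployment distribution (their Corollary 1). One model can therefore give everyone influence while giving no one a reason to lie.

The model that achieves this depends on the deployment distribution. Yet a model is usually trained once and used in several settings. Two hospitals may face the same allocation dilemmas with slightly different frequencies, and a participant may care about either one. Can some aggregation rule, perhaps quite unlike RLHF, produce one model that is strategyproof for both? Our answer is:

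> *With one deployment distribution, a single model can implement any random dictatorship. With any two, the only unanimous and strategyproof option is to copy one fixed person.*

**Contributions:** Theorem 1 in Section 4 is our main result. It covers arbitrary rules on cardinal reports, with no assumption of continuity, measurability, anonymity, or efficiency. In Section 5 we characterize the shifts under which RLHF remains strategyproof (Theorem 2). We also find the largest possible gain from manipulation, which an annotator of arbitrarily small weight can approach (Proposition 1). Section 6 shows how a larger model avoids the impossibility (Proposition 2). All proofs are in the appendices.

## 2 Related Work

**Strategyproof Alignment.** We use the model of Wojtowicz et al. (2026), who list knowledge of the query distribution as a limitation. Kleine Buening et al. (2025) prove a worst-case welfare bound for strategyproof RLHF and give an approximately strategyproof learner. In classification, Meir et al. (2010, 2012) obtain positive results when agents share their inputs, and worst-case dictatorship results for linear separators when they need not. Our result holds for each fixed query set satisfying our assumptions, and an arbitrarily small change in query frequencies suffices.

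**Dictatorship Theorems.** Gibbard (1977) and Dutta et al. (2002) derive random dictatorship on rich preference domains. The closest result for linear preferences is that of Chen and Wang (2026), who derive dictatorship when outcomes must lie on the boundary of a strictly convex body. As they observe, allowing interior outcomes restores compromise. Here every interior impact is available under each distribution, and the obstruction comes from serving both with one model.

**Techniques.** The first part of Lemma 2 adapts the two-agent transport argument of Chen and Wang (2026, Lemma 4) to many agents and a polytope. Our use of minimal infeasible sign patterns follows work on voting by issues and judgment aggregation (Nehring and Puppe, 2007; Dokow and Holzman, 2010). Proposition 2 applies a familiar statistical device: including likelihood ratios among the fitted moments (van der Laan and Rubin, 2006; Kim et al., 2022).

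## 3 Preliminaries

### 3.1 Policies and Models

Let $Z$ be a finite set of binary queries. Query $z$ has feature difference $\alpha_z\in\mathbb R^k$, where $k\ge2$. We discard queries with $\alpha_z=0$ and merge queries whose vectors agree up to sign. We assume throughout that the remaining vectors span $\mathbb R^k$ and are pairwise nonparallel. The span of a set of queries means the span of their vectors.

A **policy** $t\in[-1,1]^Z$ chooses the first option of query $z$ with probability $(1+t_z)/2$. Its **randomized set** is $F(t)=\{z:|t_z|<1\}$. For query weights $q$, its **impact** is

$$\psi_q(t)=\sum_z t_zv_z,\qquad v_z=\tfrac12q_z\alpha_z .$$

An agent with preference $\theta_n\in\mathbb R^k$ receives welfare $\theta_n^\top\psi_q(t)$.

The Bradley–Terry–Luce policy with parameter $\vartheta$ is $t_z=\tanh(\alpha_z^\top\vartheta/2)$. Let $\mathcal M$ be the closure of the set of these policies, and call its elements **models**. By Theorem 1 of Wojtowicz et al. (2026), every impact is attained by a model:

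$$\psi_q(\mathcal M)=\psi_q\big([-1,1]^Z\big).\tag{1}$$

**Lemma 1.** *Let $t,t'\in\mathcal M$, and let $q$ have full support.*

1. *There is a vector $\omega$ with $\alpha_z^\top\omega=0$ for $z\in F(t)$ and $t_z\alpha_z^\top\omega>0$ for $z\notin F(t)$.*
2. *If $w\ge0$ and $\psi_w(t)=\psi_w(t')$, then $t=t'$ on the support of $w$.*
3. *If $t=t'$ on a set $Y\subseteq F(t)$, then $t=t'$ on every query in the span of $Y$.*
4. *If a policy $p$ has $\psi_q(p)=\psi_q(t')$, then $p=t'$ outside $F(t')$, so $F(p)\subseteq F(t')$. If $z\notin F(t)$ and $\psi_q(t')=\psi_q(t)+dv_z$ with $|d|\le2$, then adding $d$ to coordinate $z$ of $t$ gives such a policy $p$.*

### 3.2 Rules and Incentives

Preferences and reports lie in the generic set $\Theta=\{x:\alpha_z^\top x\ne0\text{ for all }z\}$. The **votes** of $x\in\Theta$ are $s(x)=(\operatorname{sign}\alpha_z^\top x)_{z\in Z}$. This vector is also the ideal model of an agent with preference $x$.

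**Definition 1.** A **single-model rule** is a map $g:\Theta^N\to\mathcal M$. It is **unanimous** if $g(x,\dots,x)=s(x)$ for all $x$. It is a **dictatorship** if there is an agent $i$ with $g(\theta)=s(\theta_i)$ at every profile. It is **strategyproof under $q$** if

$$\theta_n^\top\psi_q(g(\theta))\ \ge\ \theta_n^\top\psi_q(g(\theta_n',\theta_{-n}))\qquad\text{for all }n,\ \theta,\ \theta_n'.$$

When $q$ and $q'$ have full support, we write $r_z=q'_z/q_z$ for their likelihood ratio.

## 4 Dictatorship Under Two Deployment Distributions

Call the queries **rich** if their vectors are not contained in the union of two proper subspaces. This is the complement property of Balan et al. (2006). It holds for $2k-1$ or more vectors in general position. It also holds for all comparisons among $k+1$ responses with affinely independent features, because a graph or its complement is connected.

**Theorem 1.** *Suppose the queries are rich, and let $q\ne q'$ be distributions whose supports together cover $Z$. A unanimous single-model rule is strategyproof under both $q$ and $q'$ if and only if it is a dictatorship.*

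Some condition on the queries is necessary. If they split into two groups with complementary spans, each group can have its own dictator. The logistic link is inessential: the proof works with any continuous increasing bijection from $\mathbb R$ to $(-1,1)$ in place of $\tanh$.

The proof studies what happens when one agent changes one vote. A **chamber** consists of all reports with a given vote vector. A **wall** of query $z$ is a pair of chambers whose votes differ only on $z$. A **step** moves one agent across one wall. It is **effective** if it changes the model, and **null** otherwise.

**Lemma 2.** *Let $g$ be unanimous and strategyproof under a full-support distribution $q$.*

1. *The rule depends only on the agents' chambers.*
2. *If $\xi$ lies in the closure of every agent's chamber, then $g_z=\operatorname{sign}\alpha_z^\top\xi$ whenever $\alpha_z^\top\xi\neq0$.*
3. *For a wall $e$ of query $z$, let $f_e(b)$ be the value of $g_z$ when all agents lie in the two chambers of $e$ and cast votes $b\in\{\pm1\}^N$ on $z$. Then $f_e$ is nondecreasing. Wherever the other agents are, a step across $e$ that changes the votes on $z$ from $b$ to $b'$ changes the impact by $dv_z$, where $d=f_e(b')-f_e(b)$.*

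In particular, $|d|\le2$, and a nonzero $d$ has the sign of the new vote. Agent $i$ **dictates** $e$ if $f_e(b)=b_i$ for all $b$.

The coefficient $d$ is read from the policy, so it is the same for every distribution under which the rule is strategyproof. This has the following consequence.

**Lemma 3.** *Let $g$ be unanimous and strategyproof under full-support distributions $q$ and $q'$. Suppose a step across $z$ changes the model only within a set $G\ni z$, and $r_z$ is the maximum or minimum of $r$ on $G$. Then the step changes only coordinates $y$ with $r_y=r_z$.*

Intuitively, incentives require one changed vote on $z$ to have $r_z$ times as much impact under $q'$ as under $q$. A model that randomizes spreads the change over many queries, so the ratio it delivers is an average of their likelihood ratios. At an extreme ratio, it can spread the change only among queries that share that ratio. Most of the proof of Theorem 1 shows that only a dictatorship avoids spreading it further.

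## 5 Anonymous RLHF Under Distribution Shift

Fix labeling weights $\lambda\in\Delta_N$ and a full-support training distribution $q$. The **RLHF rule** returns the model $t$ satisfying

$$\psi_q(t)=\psi_q(p),\qquad p=\sum_n\lambda_ns(\theta_n).\tag{2}$$

This model exists by (1) and is unique by Lemma 1(2). It is the deterministic-labeling limit of anonymous RLHF, and the rule is unanimous and strategyproof under $q$ (Wojtowicz et al., 2026, Corollary 1).

For this rule we can drop richness. The **blocks** of $Z$ are the parts of the finest partition whose spans form a direct sum. Equivalently, they are the connected components of the matroid of the $\alpha_z$. A rich query set has one block.

**Theorem 2.** *Suppose at least two labeling weights are positive. The RLHF rule trained on $q$ is strategyproof under a full-support distribution $q'$ if and only if $q'/q$ is constant on each block.*

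We next measure how much an agent can gain. Her **stake** under $q'$ is $\sum_zq'_z|\alpha_z^\top\theta_n|$, the difference between her best and worst possible welfare.

**Proposition 1.** *Let $q,q'$ have full support and let $\kappa=\max r/\min r$. If a rule is strategyproof under $q$, then under $q'$ a misreport gains at most the fraction*

$$\frac{\kappa-1}{\kappa+1}$$

*of the agent's stake. For every $\kappa>1$ and $\lambda_1\in(0,1)$, there are RLHF instances with three agents, three queries, and $k=2$ in which an agent of weight $\lambda_1$ gains a fraction arbitrarily close to $(1-\lambda_1)\frac{\kappa-1}{\kappa+1}$.*

Thus a small shift permits only a small gain, but limiting the manipulator's share of the labels does not improve the worst-case bound.

## 6 Likelihood-Ratio Features Can Restore Strategyproofness

In Theorem 1 the model uses the same features as the agents' utilities. A model with more features can escape it.

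**Proposition 2.** *Let $q=q^1,q^2,\dots,q^J$ have full support. Train the RLHF rule on $q$, using the same votes but the model features*

$$\tilde\alpha_z=\Big(\frac{q^1_z}{q_z}\alpha_z,\ \dots,\ \frac{q^J_z}{q_z}\alpha_z\Big)\in\mathbb R^{Jk}.$$

*The resulting rule is unanimous. Under every distribution in the linear span of $q^1,\dots,q^J$, it has the impact of the random dictatorship with weights $\lambda$ and is strategyproof.*

For two distributions, $2k$ parameters therefore suffice for any number of agents.

## 7 Limitations and Discussion

**Limitations.** Theorem 1 concerns exact incentives and finitely many nonparallel binary queries. The rule may be designed with both distributions in mind, but it is not told which one an agent cares about. Lotteries over models fall outside the theorem, and a literal random dictatorship is strategyproof under every distribution. For query sets that are not rich, we settle RLHF but do not classify all rules.

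**Discussion.** A lottery over ideal models and its single-model equivalent give everyone the same welfare under the distribution used to match them. Their incentives separate under every other distribution when the queries are rich, and Theorem 1 shows that no better aggregation rule repairs this. A representation can express every individual's preferences exactly and still be too small to support truthful compromise among them.

## Appendix A. Proofs of Lemmas 1–3

We use two elementary facts throughout. For full-support $q$, a policy $p$ maximizes $\omega^\top\psi_q(p)$ exactly when $p_z=\operatorname{sign}\alpha_z^\top\omega$ wherever this sign is nonzero. Also, a generic segment between two chambers crosses one wall at a time, and it crosses exactly the queries on which they differ, once each.

**Proof of Lemma 1.** Choose parameters $\vartheta_j$ and $\vartheta_j'$ whose policies converge to $t$ and $t'$.

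1. The projection of $\vartheta_j$ onto the span of $F(t)$ is bounded, while $t_z\alpha_z^\top\vartheta_j\to\infty$ for $z\notin F(t)$. Take $\omega$ to be the orthogonal component of $\vartheta_j$ for large $j$.
2. For large $j$, the vector $\delta=\vartheta_j-\vartheta_j'$ satisfies $(t_z-t_z')\alpha_z^\top\delta>0$ whenever $t_z\ne t_z'$. But $\sum_zw_z(t_z-t'_z)\alpha_z^\top\delta=0$.
3. The scores $\alpha_y^\top\vartheta_j$ and $\alpha_y^\top\vartheta'_j$ have equal finite limits for $y\in Y$. So do their linear combinations.
4. Let $\omega'$ be given by part 1 for $t'$. Then $p$ also maximizes $\omega'^\top\psi_q$, which proves the first claim. For the second, let $\omega$ be given by part 1 for $t$. The inequality $\omega^\top\psi_q(t')\le\omega^\top\psi_q(t)$ gives $dt_z\le0$, so $t_z+d\in[-1,1]$. ∎

**Proof of Lemma 2.** Put $\mu=\psi_q\circ g$. With the other reports fixed, $h(x)=\sup_{x'}x^\top\mu(x',\theta_{-n})$ is convex and Lipschitz. For $x\in\Theta$, strategyproofness says that $h(x)=x^\top\mu(x,\theta_{-n})$, so $\mu(x,\theta_{-n})$ is a subgradient of $h$ at $x$.

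*Measurability.* We induct on the number of reports allowed to vary. Suppose $\mu(x,y)$ is Lebesgue measurable in a group of reports $y$ for each $x\in\Theta$. Then $h(x,y)$ is continuous in $x$ and measurable in $y$, hence jointly measurable. Its left and right partial derivatives in $x$ are measurable, bracket the coordinates of $\mu$, and agree almost everywhere by Fubini's theorem. Hence $\mu$ is jointly measurable. It follows that $\mu=\nabla_x(x^\top\mu)$ in the sense of distributions, for each agent's report $x$.

*Part 1.* Write $x=\theta_n$ and $y=\theta_m$ with $m\ne n$. The gradient identities give

$$\sum_cx_c\,\partial_{x_a}\mu_c=0,\qquad\partial_{y_c}\mu_b=\partial_{y_b}\mu_c .$$

Therefore

$$\sum_cx_c\,\partial_{y_c}(\partial_{x_a}\mu_b)=\partial_{y_b}\Big(\sum_cx_c\,\partial_{x_a}\mu_c\Big)=0 .$$

So $\partial_{x_a}\mu_b$ is invariant under the linear maps that add $\tau x$ to every other agent's report.

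For a chamber $C$, the map $\mu$ is constant on $C^N$. Indeed, start from identical reports in $C$ and change them within $C$ one at a time. Each agent could retain her unique ideal impact by not changing, so she retains it.

If $x\in C$ and $\tau$ is large, the linear map above carries a neighborhood of the profile into $C^N$. Thus every first derivative of $\mu$ vanishes on $\Theta^N$, and $\mu$ is almost everywhere constant on each product of chambers.

If a convex function has a constant gradient almost everywhere on a chamber, that vector is its only subgradient throughout the chamber. Applying this and Fubini's theorem to one agent at a time removes the exceptional set. By Lemma 1(2), $g$ is also constant on each product of chambers.

*Parts 2 and 3.* Consider a step across a wall of $z$. The two chambers share a relatively open subset of $\alpha_z^\perp$ on their boundaries. Taking limits in the two incentive inequalities shows that the change in $\mu$ is orthogonal to this subset. It therefore equals $dv_z$ for some $d$. By strategyproofness, $d$ is zero or has the sign of the new vote.

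A profile as in part 2 is reached from a unanimous one by steps across queries that vanish at $\xi$. These steps keep $\xi^\top\mu$ maximal, which proves part 2.

Now suppose another agent crosses a query $y\ne z$. The second difference of $\mu$ for the two steps lies in $\mathbb Rv_z\cap\mathbb Rv_y=\{0\}$, so $d$ is unchanged. We can therefore move all other agents into the chambers of $e$, without crossing $z$ and without changing $d$. There, part 2 fixes every coordinate except $z$, so $d=f_e(b')-f_e(b)$. ∎

**Proof of Lemma 3.** Let $t,t'$ be the models before and after the step. Lemma 2(3), applied to each distribution, gives $\psi_{q'}(t'-t)=r_z\psi_q(t'-t)$. Since $r_y-r_z$ has one sign on $G$, this says that $\psi_w(t')=\psi_w(t)$, where $w_y=q_y|r_y-r_z|$ on $G$ and $w_y=0$ elsewhere. Apply Lemma 1(2). ∎

## Appendix B. Proof of Theorem 1

A dictatorship is strategyproof under every distribution. Conversely, let $g$ be unanimous and strategyproof under $q$ and $q'$. It is then strategyproof under their mixtures. Replacing them by two distinct mixtures, we assume both have full support. Note that $r$ is nonconstant. We write $\psi=\psi_q$.

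### B.1 Queries in a Plane

Suppose the queries vanishing at a point $\xi$ form a set $G$ that spans a plane. The chambers *around* $\xi$, meaning those whose closures contain it, form a cycle of length $2|G|$.

**Lemma 4.** *If $|G|\ge3$ and $r$ is nonconstant on $G$, then one agent dictates every wall in this cycle.*

**Proof.** Keep all agents around $\xi$. By Lemma 2(2), the model is fixed outside $G$, and its impact lies in a fixed translate $P$ of the polygon $\sum_{y\in G}[-v_y,v_y]$.

The maximizers and minimizers of $r$ on $G$ are disjoint sets. Choose $z_0$ in the smaller one, so that at least two queries of $G$ have a ratio different from $r_{z_0}$. Choose $\omega\ne0$ in the plane with $\alpha_{z_0}^\top\omega=0$. Call the edges of $P$ that maximize and minimize $\omega$ its top and bottom. Let $e^+$ and $e^-$ be the walls of $z_0$ at which the other votes in $G$ follow $\omega$ and $-\omega$, respectively.

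We claim that every effective step across $z_0$ lies within the top or the bottom. The step has length at most $2\|v_{z_0}\|$. Every chord of $P$ strictly between and parallel to these edges is longer than that, because $G\setminus\{z_0\}$ spans the plane. A step on such a chord therefore has an endpoint $t$ whose impact is in the relative interior of $P$. Lemma 1(1) gives $G\subseteq F(t)$. By Lemma 3 the step fixes two coordinates in $G$, and by Lemma 1(3) it fixes all of them. So it is null, which proves the claim.

By unanimity, some agent $i$ has an effective step at $e^+$ with everyone in the chambers of $e^+$. The impact is then on the top. Move the other agents around the cycle to $e^-$ without crossing $z_0$. Agent $i$'s step remains effective, so the impact is always on the top or the bottom. These edges differ in height by

$$H=\sum_{y\in G\setminus\{z_0\}}2|\omega^\top v_y|,$$

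which no single step can cover. The impact therefore stays on the top.

Now move $i$ to $e^-$ along either side of the cycle. The impact ends on the bottom and so falls by $H$. Hence every step has $|d|=2$. Thus, at each wall of a query $y\ne z_0$, agent $i$ alone can enforce $\operatorname{sign}\alpha_y^\top\omega$.

The two routes have the same total displacement, so $i$ also has an effective step at $e^-$. Repeating the argument from $e^-$ shows that she can enforce the opposite signs. By monotonicity, she dictates every wall in the cycle other than $e^\pm$.

This conclusion applies to any agent with an effective step at $e^+$ or $e^-$. Hence $i$ is the only such agent, and she dictates these two walls as well. ∎

### B.2 Choosing a Step with the Most Randomization

The complements of $\arg\max r$ and $\arg\min r$ cover $Z$, so by richness one of them spans $\mathbb R^k$. Interchanging $q$ and $q'$ if needed, assume that $Z\setminus Z_0$ spans, where $Z_0=\arg\max r$.

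Call a model **critical** if it is an endpoint of an effective step across a query in $Z_0$. Critical models exist by unanimity. None has randomized set $Z$: such a step would fix $Z\setminus Z_0$ by Lemma 3, and then all of $Z$ by Lemma 1(3).

Call an effective step across a query in $Z_0$ **extremal** if one of its endpoints maximizes $|F(\cdot)|$ among critical models. Fix any extremal step. Label its agent $1$, its query $z_0$, the maximizing endpoint $t$, and the other endpoint $\bar t$. Put

$$F=F(t),\qquad F^*=F\cup\{z_0\},\qquad V=\operatorname{span}F^*.$$

We claim that

$$\bar t=t\text{ outside }F^*,\quad\text{and some }\omega\in V^\perp\text{ has }t_z\alpha_z^\top\omega>0\text{ for all }z\notin F^*.\tag{3}$$

If $z_0\in F$, take $\omega$ from Lemma 1(1). The step preserves $\omega^\top\psi$, which gives (3). If $z_0\notin F$, Lemma 1(4) and maximality show that $F(\bar t)=F$, that $\bar t_{z_0}=-t_{z_0}$, and that the two models agree outside $F^*$. A positive combination of their vectors from Lemma 1(1) then vanishes on $\alpha_{z_0}$ and gives (3).

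By (3), no query outside $F^*$ lies in $V$. Also $F^*\ne Z$, since otherwise the proper subspaces $\operatorname{span}F$ and $\mathbb R\alpha_{z_0}$ would cover the queries. Hence $V\ne\mathbb R^k$.

A **circuit** is a minimal set $\gamma\subseteq Z\setminus F^*$ that is linearly dependent modulo $V$. It has at least two elements and a relation, unique up to scale,

$$\beta_\gamma=\sum_{z\in\gamma}a_z\alpha_z\in V,\qquad a_z\ne0\text{ for all }z\in\gamma.$$

For each $m\ne1$, choose $x_m$ in agent $m$'s chamber so that $\beta_\gamma^\top x_m\ne0$ whenever $\beta_\gamma\ne0$. Choose $x_1$ on the boundary between agent 1's two chambers so that only $z_0$ vanishes there and $\beta_\gamma^\top x_1\ne0$ whenever $\beta_\gamma\notin\mathbb R\alpha_{z_0}$. Generic choices satisfy these finitely many conditions.

A **position** places each agent $n$ at a point of $x_n+V^\perp$ where no query outside $F^*$ vanishes. Agent 1 then lies between the two chambers of a wall of $z_0$. Each position thus determines two models, which we again call $t$ and $\bar t$ according to her side of $z_0$.

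### B.3 The Step Persists at Every Position

We show that at every position the step between $t$ and $\bar t$ is effective and $F(t)=F$. Then (3) holds at every position.

We pass between positions by moving one agent at a time along a generic segment. Two queries define the same hyperplane of $x_n+V^\perp$ only if they form a circuit with $\beta_\gamma^\top x_n=0$. Since they are nonparallel, $\beta_\gamma\ne0$. Hence $n=1$ and they are coplanar with $z_0$.

An elementary move therefore has one of two forms. Either an agent $m\ne1$ crosses one wall, or agent 1 passes through a point $\xi$ whose vanishing queries $G$ span a plane, with $G\cap F^*=\{z_0\}$. We prove that each move preserves the two properties. We also prove that, outside $F$, it changes $t$ only at crossed queries and only toward the new votes.

*Case 1: another agent moves, or $|G|=2$.* Let $z$ be the crossed query. The coefficient of agent 1's step across $z_0$ is unchanged. When another agent moves, this is Lemma 2(3). When $|G|=2$, it follows by comparing the two routes around $\xi$, since $v_z$ and $v_{z_0}$ are independent. The new $t$ is therefore critical. Lemma 1(4) and maximality give all the assertions.

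*Case 2: $|G|\ge3$ and $G\not\subseteq Z_0$.* Lemma 4 applies. Its dictator is agent 1, because her step is effective. Her step across $z_0$ thus remains effective, and $\psi(t)$ changes by $2\sum_{y\in G\setminus\{z_0\}}b_yv_y$, where the $b_y$ are her new votes.

Her new location and the vector $\omega$ in (3) both annihilate $\alpha_{z_0}$, so they are proportional as functionals on the plane. Hence $b_y=t_y$ for all these $y$, or $b_y=-t_y$ for all of them. The first alternative would raise $\omega^\top\psi$ above its maximum. So the new impact is that of the policy obtained by flipping these coordinates of $t$. Lemma 1(4) and maximality again give the assertions.

*Case 3: $|G|\ge3$ and $G\subseteq Z_0$.* Move agent 1 around $\xi$ one step at a time, on the side of $z_0$ belonging to $t$. Each step is null or has critical endpoints. By Lemma 1(4) and maximality, the randomized set stays $F$, and outside $F$ the step only adds its coefficient $d$ to the crossed coordinate. It remains to check that the final step across $z_0$ is effective.

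If $z_0\notin F$, the same reasoning applies on the side of $\bar t$. The relation $\bar t_{z_0}=-t_{z_0}$ persists, as required.

If $z_0\in F$, Lemma 1(1) permits only two sign patterns on $G\setminus\{z_0\}$, and they are opposite. This set has at least two elements, so one coordinate cannot change alone. Every step on the side of $t$ is therefore null. The total displacement $\sum_yd_yv_y$ on the other side is then a multiple of $v_{z_0}$. Its inner product with agent 1's new location $x$ is zero and also equals $\sum_y|d_y|\,|x^\top v_y|$. Those steps are null as well, so $t$ and $\bar t$ are both unchanged.

This completes the induction. Two positions with the same votes on a query $z\notin F^*$ can be joined without crossing $z$. Consequently

$$t_z=\varphi_z(\text{votes on }z)\qquad\text{for all }z\notin F^*,\tag{4}$$

where $\varphi_z:\{\pm1\}^N\to\{\pm1\}$ is nondecreasing. Each $\varphi_z$ respects a unanimous vote. To see this, send all agents far in a common generic direction of $V^\perp$ and apply Lemma 2(2).

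### B.4 Circuits Identify the Dictator

Fix a circuit $\gamma$ and put $\sigma_z=\operatorname{sign}a_z$. By (3), $\sum_{z\in\gamma}a_z\alpha_z^\top\omega=0$, so

$$\text{the restriction of }t\text{ to }\gamma\text{ is never }\sigma\text{ or }-\sigma.\tag{5}$$

As $x$ ranges over $x_n+V^\perp$, the scores $u_z=\alpha_z^\top x$ on $\gamma$ range over the whole affine hyperplane $\sum a_zu_z=\beta_\gamma^\top x_n$. Agent $n$ can therefore adopt every vote pattern on $\gamma$ other than $\pm\sigma$. She can also adopt $\sigma$ if $\beta_\gamma^\top x_n>0$, and $-\sigma$ if $\beta_\gamma^\top x_n<0$. Call these two sets of agents $S$ and $T$.

**Claim 1.** $F^*=\{z_0\}$.

Suppose that $\beta_\gamma\notin\mathbb R\alpha_{z_0}$, so every agent belongs to $S$ or $T$. Fix $z\in\gamma$ and consider two positions:

- $S$ votes $\sigma$, and $T$ votes $\sigma$ with $z$ flipped.
- $T$ votes $-\sigma$, and $S$ votes $-\sigma$ with $z$ flipped.

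By unanimity and (5), $t_z=-\sigma_z$ in the first and $t_z=\sigma_z$ in the second. The votes on $z$ are identical in both, contradicting (4).

So every $\beta_\gamma$ lies in $\mathbb R\alpha_{z_0}$. Circuit relations span all linear relations modulo $V$. Hence the subspace $V'=\operatorname{span}\big((Z\setminus F^*)\cup\{z_0\}\big)$ satisfies $V\cap V'=\mathbb R\alpha_{z_0}$. The subspaces $V$ and $V'$ cover the queries and $V$ is proper, so richness gives $V'=\mathbb R^k$. Thus $V=\mathbb R\alpha_{z_0}$, which proves the claim.

**Claim 2.** For every $z\ne z_0$, $\varphi_z$ is agent 1's vote.

A rich query set is a connected matroid. In a connected matroid, any two elements lie in a common minimal dependent set (Oxley, 2011, Section 4.1). Take such a set containing $z$ and $z_0$, and remove $z_0$. This gives a circuit $\gamma\ni z$ with $\beta_\gamma$ a nonzero multiple of $\alpha_{z_0}$. Now $S$ and $T$ partition the agents other than 1.

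Choose $y\in\gamma\setminus\{z\}$. First let $T$ vote $-\sigma$, and let everyone else vote $-\sigma$ with $y$ flipped. By (5), $\varphi_y=\sigma_y$ when exactly $S\cup\{1\}$ votes $\sigma_y$.

Next let $S$ vote $\sigma$, let $T$ vote $\sigma$ with $y$ flipped, and let agent 1 vote $\sigma$ with $z$ flipped. The outcome is $\sigma$ on $\gamma\setminus\{z\}$, so (5) gives $t_z=-\sigma_z$. Agent 1 alone can thus enforce $-\sigma_z$. Interchanging $\sigma$ with $-\sigma$ and $S$ with $T$ shows that she can enforce $\sigma_z$. Monotonicity proves the claim.

**Claim 3.** Agent 1 dictates every wall $e$ of every query $z\ne z_0$.

Choose a generic $x\in\alpha_{z_0}^\perp=V^\perp$ and a generic point $\xi$ on the boundary between the chambers of $e$. Fix the other agents in a position with any prescribed votes on $z$. Move agent 1 along $\xi+\tau x$ from $\tau=-\infty$ to $\tau=+\infty$. She crosses $e$, and she crosses each query other than $z_0$ exactly once.

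Her first and last chambers adjoin the points $-x$ and $x$. By Claim 2 and (3), the model outside $z_0$ changes from the signs of $-x$ to the signs of $x$. So $x^\top\psi$ rises by $\sum_{y\ne z_0}2|x^\top v_y|$, and every step has $|d|=2$. The other votes on $z$ were arbitrary, so she dictates $e$.

**Conclusion.** These claims apply to every extremal step. Since a wall has at most one dictator, no agent other than 1 has an extremal step across $z_0$.

Suppose that $F=\{z_0\}$. Send all agents far in a common generic direction of $V^\perp$, so that they occupy the chambers of one wall of $z_0$. At this position $|t_{z_0}|<1$. Move the other agents into agent 1's chamber one at a time. The final model is deterministic, so some step is effective. The first such step starts at $t$ and is therefore extremal, a contradiction.

Hence $F=\varnothing$. Every effective step across $z_0$ is then extremal, and so belongs to agent 1. Together with Claim 3, this shows that every step by another agent is null. Thus $g(\theta)=g(\theta_1,\dots,\theta_1)=s(\theta_1)$ at every profile. ∎

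## Appendix C. Proofs for Sections 5 and 6

**Proof of Theorem 2.** Since the blocks have independent spans, equation (2) holds separately on each block.

($\Leftarrow$) If $r$ is constant on each block, then $\psi_{q'}(t)=\sum_n\lambda_n\psi_{q'}(s(\theta_n))$. Each agent controls one term, and truthful reporting maximizes her welfare from it.

($\Rightarrow$) Suppose that the rule is strategyproof under $q'$ and that $r$ is nonconstant on a block $B$. Let $Z_0$ be the set of maximizers of $r$ on $B$, and let $Z_1=Z\setminus Z_0$. Since this partition divides a block, the spans of $Z_0$ and $Z_1$ share a vector $\beta\ne0$.

We claim that some chamber $C$ has neighbors across queries $z_0\in Z_0$ and $z_1\in Z_1$ such that flipping both votes gives no chamber. Otherwise, in any path of chambers, a $Z_1$-crossing followed by a $Z_0$-crossing could be interchanged. Putting all $Z_0$-crossings first would show that the $Z_0$-votes of any chamber and the $Z_1$-votes of any other combine to give a chamber. Now expand $\beta$ in an independent subset of $Z_0$, and also in an independent subset of $Z_1$. Votes on the first subset can be chosen to force $\beta^\top x>0$, and votes on the second to force $\beta^\top x<0$. This contradiction proves the claim.

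Say $\lambda_1,\lambda_2>0$. Start with everyone in $C$, and move agent 1 across $z_0$ and agent 2 across $z_1$. Let $t$ be the resulting model and $p$ the vote average, so $F(p)=\{z_0,z_1\}$. Let $t^0$ and $t^1$ be the models when only $z_0$, or only $z_1$, has been crossed. By Lemma 2(2) and (2), each equals its own vote average. Thus $t^0=p$ on $Z_0$ and $t^1=p$ on $Z_1$.

The step from $t^1$ to $t$ changes only the block $B$, by Lemma 1(2) applied to the other blocks. Lemma 3 then gives $t=t^1=p$ on $Z_1$. Equation (2) reduces to $\sum_{z\in Z_0}(t_z-t^0_z)v_z=0$, and Lemma 1(2) gives $t=t^0=p$ on $Z_0$.

So $p\in\mathcal M$. By Lemma 1(1), some vector vanishes on $z_0$ and $z_1$ and has the signs of $C$ elsewhere. Since $\alpha_{z_0}$ and $\alpha_{z_1}$ are independent, a small perturbation of this vector flips both votes of $C$, a contradiction. ∎

**Proof of Proposition 1.** Let $t$ and $t'$ be the models under the truthful report and the misreport. Put $u_z=\alpha_z^\top\theta_n$ and $\delta_z=(t'_z-t_z)/2\in[-1,1]$. Strategyproofness under $q$ gives $\sum_zq_zu_z\delta_z\le0$. For every $c>0$, therefore,

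$$\sum_zq'_zu_z\delta_z\ \le\ \sum_zq_z'\Big(1-\frac c{r_z}\Big)u_z\delta_z\ \le\ \max_z\Big|1-\frac c{r_z}\Big|\sum_zq'_z|u_z| .$$

Taking $c$ to be the harmonic mean of $\min r$ and $\max r$ gives the upper bound.

For the lower bound, take

$$\alpha_1=(1,1),\quad\alpha_2=(1,-1),\quad\alpha_3=(0,\varepsilon),\qquad q\propto(\varepsilon^2,\varepsilon^2,1),\quad q'\propto(\kappa\varepsilon^2,\varepsilon^2,1).$$

Agents 2 and 3 have equal weights and opposite reports, so their votes cancel. Agent 1 has preference $(1,-\varepsilon^2)$ and may instead report $(1,\varepsilon^2)$. If $b$ is her vote on query 3, equation (2) reads

$$t_1+t_2=2\lambda_1,\qquad t_3=b\lambda_1-\varepsilon(t_1-t_2).$$

For small $\varepsilon$, query 3 and at least one other query are randomized, so the model has a finite parameter $\vartheta$. As $\varepsilon\to0$, we have $\tanh(\varepsilon\vartheta_2/2)\to b\lambda_1$, and hence $b\vartheta_2\to\infty$.

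The first two scores differ by $2\vartheta_2$, and $t_1,t_2\ge2\lambda_1-1>-1$. Therefore $(t_1,t_2)$ tends to $(2\lambda_1-1,\,1)$ under truthful reporting and to $(1,\,2\lambda_1-1)$ under the misreport.

Up to the common normalization of $q'$, her gain is $(1-\lambda_1)(\kappa-1)\varepsilon^2+o(\varepsilon^2)$ and her stake is $(\kappa+1)\varepsilon^2+o(\varepsilon^2)$. Their ratio has the stated limit. ∎

**Proof of Proposition 2.** Identity (1) does not require the features to span their ambient space. Applied to $\tilde\alpha$, it gives a model with $\sum_zq_z(t_z-p_z)\tilde\alpha_z=0$. The $j$th group of coordinates says that $\psi_{q^j}(t)=\psi_{q^j}(p)$. By linearity,

$$\psi_{\hat q}(t)=\sum_n\lambda_n\psi_{\hat q}(s(\theta_n))$$

for every distribution $\hat q$ in the span. Each agent maximizes her own term by reporting truthfully. At a unanimous profile $(x,\dots,x)$, the model maximizes $x^\top\psi_q$ and so equals $s(x)$. ∎
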